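# Sharp thresholds for detecting granular time series

Claude

*Autonomous unpublished manuscript*

**Abstract.** A series in a large panel is granular when its shock loads on the other series. Brownlees and Mesters (2021) detect such series when the strength $b$ of their loadings exceeds a bound that is at least the condition number $\kappa$ of the idiosyncratic covariance matrix. We find the weakest possible condition on $b$ and $\kappa$. Let strength be measured net of the loadings on common factors, and let the number $k$ of granulars be known. Then the covariance matrix always determines the granular set if and only if $b^2\ge\kappa-1+1/\kappa$. A rule based on the smallest principal components attains this boundary for any number and strength of factors. We also find the boundary for unknown $k$, and the worst-case order of the number of series that could be granular when identification fails. In the model without factors and with $\kappa>1$, the same boundary separates polynomial-time recovery from NP-hardness under randomized reductions, even for panels whose granular set is unique.

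*JEL classification:* C33, C38

*Keywords:* Granularity, Factor models, Partial identification, Computational complexity

## 1. Introduction

Shocks to a few firms or sectors can move a whole economy (Gabaix, 2011; Acemoglu et al., 2012). Empirical work on this hypothesis must first find the units in question. Brownlees and Mesters (2021), hereafter BM, model them as observed factors of unknown identity and rank the series by the column norms of the concentration matrix. Their method can detect granulars that explain little of the total variance. It requires the strength $b$ of the granular loadings to exceed the condition number $\kappa$ of the idiosyncratic covariance matrix.

BM note that economically relevant panels may violate this requirement. We ask how far it can be relaxed by any method, and obtain three answers.

First, with $k$ known and strength measured net of factor loadings, the exact worst-case requirement is
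$$b^2\ \ge\ b_*^2=\kappa-1+1/\kappa .$$
Under this condition a series is granular exactly when more than half of its squared eigenvector weight falls on the $k$ smallest principal components. Below it we construct observationally equivalent panels with disjoint granular sets. For $\kappa=25$ the boundary is $b\approx4.9$. Column norms need $b\ge25$ in the worst case as soon as there are two granulars.

Second, we describe what remains below the boundary. With $r$ factors, the worst-case number of series that could be granular is of order $k$, then $k+r$, and then the panel size $n$. The transitions occur at $b^2=\kappa-1$ and $b^2=(\kappa-1)^2/(4\kappa)$. Not knowing $k$ costs nothing without factors. A single factor raises the requirement to $b^2\ge\max\{b_*^2,\kappa^2-1\}$.

Third, without factors and for $\kappa>1$, two of these thresholds also govern computation. Recovery takes polynomial time for $b\ge b_*$. Under the randomized exponential time hypothesis, its cost is $2^{\Theta(k)}$ times a polynomial for $(\kappa-1)^2/(4\kappa)<b^2<b_*^2$. Strictly below that range it is a polynomial whose degree is proportional to $k$.

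The ranking statistic is not new. Jolliffe (1972) uses the last principal components to discard variables. Sánchez Gómez et al. (2025), the closest work besides BM, use the same statistic to find hubs in graphical models. They assume a bounded number of hubs and a diverging ratio between hub and non-hub column norms. Our contribution here is the exact bound at finite strength. Kapetanios et al. (2021) detect pervasive units from residual variances, and Peters and Bühlmann (2014) identify causal orderings from equal error variances. Selecting well-conditioned submatrices is known to be NP-hard in general (Çivril and Magdon-Ismail, 2009; Ipsen and Saibaba, 2025). We locate the strength at which hardness begins in the granular problem.

Section 2 states the problem. Section 3 gives the identification and estimation results. Section 4 discusses other methods and computation, and Section 5 concludes. Proofs are in Appendix A.

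## 2. The granular detection problem

Let $y_t$ be an $n$-dimensional series and let $G$ be the set of its $k<n$ granular components. The model of BM is
$$y_{G,t}=\Lambda_1f_t+g_t,\qquad y_{-G,t}=\Lambda_2f_t+\beta g_t+\epsilon_t. \tag{1}$$
Here $f_t$, $g_t$ and $\epsilon_t$ are centered and mutually uncorrelated, with covariance matrices $I_r$, $\Sigma_g\succ0$ and $\Sigma_\epsilon\succ0$. Write $\Sigma=\mathrm{Var}(y_t)$ and $K=\Sigma^{-1}$.

For any set $G$, the projection of $y_{-G,t}$ on $y_{G,t}$ defines
$$A=\Sigma_{GG},\qquad B=\Sigma_{-G,G}A^{-1},\qquad R=R_G=\Sigma_{-G,-G}-BAB'.$$

**Definition 1.** Fix $b>0$, $\kappa\ge1$ and an integer $r\ge0$. A set $G$ is *admissible* for $\Sigma$ if one can write $R=\Sigma_\epsilon+UU'$ with $\operatorname{rank}U\le r$, so that

(i) $\tau I\preceq\Sigma_\epsilon\preceq\kappa\tau I$ for some $\tau>0$;

(ii) $\|MBz\|\ge b\|z\|$ for all $z$, where $M$ projects on the orthogonal complement of the columns of $U$.

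For $G=\emptyset$ only (i) is required.

This definition restates model (1) in terms of $\Sigma$. Indeed, $y_{-G,t}=\beta y_{G,t}+\tilde\Lambda f_t+\epsilon_t$ with $\tilde\Lambda=\Lambda_2-\beta\Lambda_1$. Projecting $f_t$ on $y_{G,t}$ gives $R=\Sigma_\epsilon+UU'$, where $U$ has the column space of $\tilde\Lambda$, and $MB=M\beta$. So (ii) bounds the part of $\beta$ that the factor loadings cannot imitate. Conversely, an admissible set yields a model (1) with $\Lambda_1=0$, $\Lambda_2=U$, $\beta=B$ and $\Sigma_g=A$.

We place no restriction on $\tau$, $\Sigma_g$ or the size of the factor loadings. Two admissible sets give two models that, with independent Gaussian shocks, generate the same distribution of the data at every sample size.

Assumption 1 of BM implies admissibility with $r=0$ and $b>\kappa$.[^1] So does the inequality on which their proof for common factors rests, which treats all of $R$ as the error covariance matrix.

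[^1]: Their bound is printed for the smallest singular value of $\beta'\beta$. Their proof and example apply it to that of $\beta$, and we follow this reading. Lemma 2(i) shows that the literal reading would not suffice for their ranking result.

Throughout we write
$$c=\frac{\kappa-1}{2\sqrt\kappa},\qquad\text{so that}\qquad b_*^2=1+4c^2 .$$

## 3. Methodology

### 3.1. Ranking the granular series

Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $\Sigma$, and fix corresponding orthonormal eigenvectors $v_1,\dots,v_n$. Define
$$\Pi^{(m)}=\sum_{i\le m}v_iv_i',\qquad G_m=\{j:\Pi^{(m)}_{jj}>1/2\}.$$
These sets increase with $m$, starting from $G_0=\emptyset$. For $b^2\ge\kappa-1$, let
$$\ell=\frac{b^2+\sqrt{(b^2-\kappa+1)(b^2+1-1/\kappa)}}{2(1+b^2)} .$$
This is the larger root of
$$(1+b^2)\ell^2-b^2\ell+c^2=0. \tag{2}$$
It lies in $(0,1)$, increases strictly with $b$, and equals $1/2$ at $b=b_*$.

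**Theorem 1.** *Let $G$ be admissible with $|G|=k\ge1$ and $b^2\ge\kappa-1$. Then*
$$\Pi^{(k)}_{GG}\succ\ell I,\qquad \Pi^{(k)}_{-G,-G}\prec(1-\ell)I .$$
*In particular, $G=G_k$ whenever $b\ge b_*$. For $b^2>\kappa-1$ the constant $\ell$ cannot be increased.*

The rule $G_k$ requires no knowledge of $b$, $\kappa$ or $r$.

When $b^2\ge\kappa$, one has $K_{GG}\succ I/\tau$ and $K_{-G,-G}\preceq I/\tau$. The diagonal of $K$ then also ranks the series correctly, and $G=G_k$ follows from the $\tan2\theta$ theorem of Davis and Kahan (1970). Reaching the exact boundary needs a different argument, because the spectra of the two blocks can overlap when $b^2<\kappa$.

### 3.2. The identified set

The following example shows that $b_*$ cannot be lowered.

**Example 1.** Put $s=(\kappa+1)/2$ and $v=\kappa/s$. The matrix
$$Q=\begin{pmatrix}v&vc\\ vc&vc^2+s\end{pmatrix}$$
has determinant $\kappa$ and trace $\kappa+1$, so its eigenvalues are $1$ and $\kappa$. Let $y_1,y_2$ have correlation $\rho\in[0,1)$ and common variance $v/(1-\rho^2)$. Set
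$$y_3=c(y_1+y_2)+e,$$
where $e$ is independent of $(y_1,y_2)$ and has variance $s$.

Projecting $(y_2,y_3)$ on $y_1$ gives the coefficients $(\rho,\,c(1+\rho))$ and the residual covariance matrix $Q$. By symmetry, both $\{1\}$ and $\{2\}$ are admissible when
$$b^2\le\rho^2+c^2(1+\rho)^2. \tag{3}$$
The right side tends to $b_*^2$ as $\rho\to1$.

We may append independent series of variance $s$. We may also replace $y_3$ by $q$ series $c(y_1+y_2)/\sqrt q+e_j$, with independent errors of variance $s$. This is a rotation of $y_3$ and $q-1$ appended series, so (3) is unchanged.

When identification fails, one may still hope for a short list of candidates. Let $N^*$ be the maximum over $\Sigma$ of the number of series that belong to some admissible set of size $k$.

**Theorem 2.** *Let $k\ge1$ and $n\ge3k+2r$, and put $\delta=(b-c)/(1+\kappa+b\kappa)$.*

| | Strength | Number of possible granulars |
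|---|---|---|
| (i) | $b^2\ge b_*^2$ | $N^*=k$ |
| (ii) | $\kappa-1\le b^2<b_*^2$ | $2k\le N^*\le k/\ell$ |
| (iii) | $c^2<b^2<\kappa-1$ | $\max\{2k,k+r\}\le N^*\le(2k+r)/\delta^2$ |
| (iv) | $b^2\le c^2$ | $N^*\ge\lfloor n/2\rfloor$ |

The two bounds in (ii) meet as $b\uparrow b_*$.

Near $b_*$, Example 1 uses one large loading. If large individual loadings are ruled out, the example remains extremal.

**Lemma 1.** *Let $r=0$ and $\rho\in(0,1)$. Consider only admissible sets for which every row of $B$ has norm at most $\rho$. If (3) fails, there is at most one such set, of any size. If (3) holds and $n$ is large, there can be two such sets of size one.*

Thus, among representations with uniformly vanishing loadings, the boundary is $b=c$.

### 3.3. The number of granular series

**Theorem 3.**

*(i) Let $r=0$ and $b\ge b_*$. There is at most one admissible set, of any size. If it exists, it is the first $G_m$ for which $K_{-G_m,-G_m}$ has condition number at most $2\kappa$.*

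*(ii) Let $r\ge1$, $\bar k\ge2$ and $n>2\bar k+r$. Every $\Sigma$ has at most one admissible set of size at most $\bar k$ if and only if*
$$b^2\ge\max\{b_*^2,\ \kappa^2-1\}.$$
*In that case the set, if it exists, is $G_k$ with*
$$k=\#\big\{j:\lambda_j<\lambda_{\bar k+1}/\sqrt{1+b^2}\big\}. \tag{4}$$

Both parts allow $k=0$, a case that BM leave open. Part (ii) shows that their order $b\approx\kappa$ is unavoidable when $k$ is unknown and factors are present.

### 3.4. Estimation

We apply the same rules to an estimator $\hat\Sigma$.

**Corollary 1.** *Let $G$ be admissible with $|G|=k$ and $b>b_*$. There is an $\eta>0$, depending only on $b$ and $\kappa$, such that*
$$(1-\eta)\Sigma\preceq\hat\Sigma\preceq(1+\eta)\Sigma \tag{5}$$
*implies $\hat G_k=G$. Under (5) the rule of Theorem 3(i) also returns $G$ if $r=0$. Rule (4) returns $k$ if $b^2>\kappa^2-1$, $k\le\bar k$ and $n>2\bar k+r$.*

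For $T$ independent Gaussian observations, the sample covariance matrix satisfies (5) with probability at least $1-2e^{-n}$ once $T\ge Cn/\eta^2$, where $C$ is an absolute constant (Vershynin, 2012, Corollary 5.35). This guarantee is uniform in $k$, $r$, $\Sigma_g$ and the factor loadings.

## 4. Comparison to other methods

### 4.1. Column norm based methods

The gain from $\kappa$ to about $\sqrt\kappa$ cannot come from a better analysis of the column norms $\|K_i\|$.

**Lemma 2.** *Let $r=0$.*

*(i) Let $k\ge2$ and $n\ge2k$. Consider all models in which $\Sigma_\epsilon$ has condition number at most $\kappa$ and the singular values of $\beta$ lie in $[b,\bar b]$. The column norms rank the granulars strictly first in all of them if and only if*
$$b^4+b^2\ge\kappa^2(1+\bar b^2).$$

*(ii) Let $k=1$, $n\ge3$, $\Sigma_g=2$, $\Sigma_\epsilon=I$ and $\beta=(b,0,\dots,0)'$ with $b\ge1$. The ratio of successive ordered column norms is largest at the second position.*

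Even in the most favorable case $\bar b=b$, part (i) requires $b\ge\kappa$.

For $b>3/2$ the model in (ii) satisfies Assumption 1(iv\*) of BM, yet their ratio criterion selects two granulars. Their Lemma 2 therefore needs an additional hypothesis. The step that fails is their Proposition 2(v), which bounds an arbitrary row of $\Sigma_\epsilon^{-1}\beta$ from below, although such a row can be zero.

### 4.2. Likelihood based methods

BM observe that a likelihood approach compares $\binom nk$ models. We ask when such a search can be avoided.

Fix rational $b>0$ and $\kappa>1$, and let $r=0$. In the *recovery problem* one is given $k$ and a rational matrix $\Sigma\succ0$ with exactly one admissible set of size $k$, and must find that set. Maximizing the population Gaussian likelihood under the constraints of Definition 1 solves this problem.

Let $L$ be the input length. Our upper bounds count an eigendecomposition as a polynomial-time step. The randomized exponential time hypothesis (rETH) states that, for some $\alpha>0$, no bounded-error algorithm solves 3-SAT on $\nu$ variables in time $O(2^{\alpha\nu})$.

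**Theorem 4.**

*(i) If $b\ge b_*$, recovery takes polynomial time. If $b>c$, it takes time $2^{O(k)}L^{O(1)}$.*

*(ii) If $b<b_*$, there is no randomized polynomial-time recovery algorithm unless $\mathrm{NP}=\mathrm{RP}$. Under rETH there is none with running time $2^{o(k)}L^{O(1)}$.*

*(iii) If $b<c$, under rETH there is none with running time $F(k)L^{o(k)}$, for any function $F$.*

Because uniqueness is promised, this obstacle is separate from Example 1. Below $b_*$, even identified panels can be computationally out of reach.

## 5. Conclusion

With a known number of granulars, $b^2\ge\kappa-1+1/\kappa$ is the exact condition for uniform identification, and one eigendecomposition attains it. Without factors and for $\kappa>1$, it is also the limit of polynomial-time recovery unless $\mathrm{NP}=\mathrm{RP}$. These are worst-case statements, and particular panels may be much easier. We have not settled the dependence of the running time on $k$ at the single value $b=c$.

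## Appendix A. Proofs

Admissibility is unchanged when $\Sigma$ is multiplied by a positive constant, so we take $\tau=1$ when working with a single admissible set. Subscripts 1 and 2 refer to $G$ and its complement. For $p=\Sigma x$, block multiplication gives
$$p_1=A(x_1+B'x_2),\qquad p_2=Bp_1+Rx_2,\qquad x'\Sigma x=p_1'A^{-1}p_1+x_2'Rx_2. \tag{6}$$
Since $MU=0$, we have $MBp_1=M(p_2-\Sigma_\epsilon x_2)$. Hence
$$b\|p_1\|\le\|p_2-\Sigma_\epsilon x_2\|. \tag{7}$$
We also use
$$K_{11}=A^{-1}+B'R^{-1}B,\qquad K_{21}=-R^{-1}B,\qquad K_{22}=R^{-1}. \tag{8}$$

We start with three propositions. The first is a form of the Kantorovich inequality.

**Proposition 1.** *Let $I\preceq S\preceq\kappa I$. If $\|x\|=1$ and $m=x'Sx$, then $\|Sx-mx\|\le cm$. For any partition of the coordinates, $\|S_{21}S_{11}^{-1}\|\le c$.*

**Proof.** From $S^2\preceq(\kappa+1)S-\kappa I$ we get
$$\|Sx\|^2\le(\kappa+1)m-\kappa\le\frac{(\kappa+1)^2}{4\kappa}m^2=(1+c^2)m^2,$$
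which is the first claim. If $x_2=0$, it gives $\|S_{21}x_1\|\le cm\le c\|S_{11}x_1\|$. □

**Proposition 2.** *Let $G$ be admissible with $|G|=k$. Then $\lambda_j\ge1$ for $j>k$, and $\lambda_j\le\kappa$ for $j\le n-k-r$. If $k\ge1$, then $\lambda_k<\kappa/(1+b^2)$.*

**Proof.** By (6), $x'\Sigma x\ge\|x\|^2$ when $x_1=0$. Also $x'\Sigma x\le\kappa\|x_2\|^2$ when $x_1+B'x_2=0$ and $U'x_2=0$. The first two claims follow from the Courant–Fischer theorem.

The vectors with $x_1=B'MBz$ and $x_2=-MBz$ form a $k$-dimensional subspace of the second space. Since $B'MB\succeq b^2I$, they satisfy $\|x_1\|\ge b\|x_2\|$. Choose a nonzero one orthogonal to $v_1,\dots,v_{k-1}$. It is not an eigenvector, because $p_1=0\ne x_1$. Therefore
$$\lambda_k\|x\|^2<x'\Sigma x\le\kappa\|x\|^2/(1+b^2).\qquad\square$$

**Proposition 3.** *Let $G$ be admissible with $|G|=k$ and $b>c$. Let $P$ project on the span of the $v_i$ with $i\le k$ or $i>n-k-r$. Then $P_{jj}\ge\delta^2$ for all $j\in G$.*

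**Proof.** Since $\delta<1$, we may assume $P_{jj}<1$. Let $x$ be $(I-P)e_j$ scaled to unit length, and put $\xi=\|x_2\|$. Then $\xi^2\le1-x_j^2=P_{jj}$.

On the range of $I-P$, the spectrum of $\Sigma$ lies in $[1,\kappa]$. Thus $m=x'\Sigma x\ge1$ and $\|p\|\le\kappa$, and Proposition 1 gives $\|p_2\|\le m(\xi+c)$. Moreover,
$$\|p_1\|\ge x_1'p_1=m-x_2'p_2\ge m-\kappa\xi.$$
Insert these bounds in (7) and divide by $m$. This yields $b(1-\kappa\xi)\le\xi+c+\kappa\xi$, that is, $\xi\ge\delta$. □

**Proof of Theorem 1.** Let $V=(v_1,\dots,v_k)$ and $D=\mathrm{diag}(\lambda_1,\dots,\lambda_k)$, so that $\Sigma V=VD$. Define
$$X=V_1'V_1=I-V_2'V_2,\qquad N=D-V_2'\Sigma_\epsilon V_2 .$$
The last identity in (6) gives
$$N\succeq DV_1'A^{-1}V_1D\succeq0. \tag{9}$$
Apply (7) to every $x=Vz$ and use $\Sigma_\epsilon^2\preceq(\kappa+1)\Sigma_\epsilon-\kappa I$:
$$\begin{aligned}b^2DXD&\preceq(V_2D-\Sigma_\epsilon V_2)'(V_2D-\Sigma_\epsilon V_2)\\&\preceq D(I-X)D-D(D-N)-(D-N)D+(\kappa+1)(D-N)-\kappa(I-X).\end{aligned}$$
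With $\mathcal L(Y)=\kappa Y-(1+b^2)DYD$, this reads
$$\mathcal L(X)\succeq D^2-(\kappa+1)D+\kappa I+(\kappa+1)N-DN-ND .$$
Subtracting $\mathcal L(\ell I+N)$ from both sides, we find that $Y=X-\ell I-N$ satisfies
$$\mathcal L(Y)\succeq\psi(D)+(I-D)N(I-D)+b^2DND, \tag{10}$$
where
$$\psi(\lambda)=\{1+(1+b^2)\ell\}\lambda^2-(\kappa+1)\lambda+\kappa(1-\ell).$$
The discriminant of $\psi$ is $4\kappa\{(1+b^2)\ell^2-b^2\ell+c^2\}$, which vanishes by (2). So $\psi\ge0$, and the right side of (10) is positive semidefinite.

It follows that $Y\succeq\Gamma Y\Gamma$ with $\Gamma=\sqrt{(1+b^2)/\kappa}\,D$. Proposition 2 and $b^2\ge\kappa-1$ give $\|\Gamma\|^2<\lambda_k<1$. Iterating, $Y\succeq\Gamma^mY\Gamma^m\to0$, and hence $X\succeq\ell I+N$.

In particular $V_1$ is invertible. Then (9) gives $N\succ0$, so $X\succ\ell I$. The two inequalities of the theorem follow, because $V_1V_1'$ has the eigenvalues of $X$ and $\|V_2V_2'\|=\|I-X\|$.

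For sharpness, let $b^2>\kappa-1$, so that $\ell>(\kappa-1)/(2\kappa)$. The double root of $\psi$ is then $\lambda=2\kappa(1-\ell)/(\kappa+1)<1$. Take $k=1$, $U=0$ and $\Sigma_\epsilon=\mathrm{diag}(1,\kappa)$. Since $2\kappa/(\kappa+1)\in[1,\kappa]$, there is a $w$ with $\|w\|^2=1-\ell$ and $w'\Sigma_\epsilon w=\lambda$. Set
$$\beta=(\lambda I-\Sigma_\epsilon)w/(\lambda\sqrt\ell).$$
Then $\beta'w=-\sqrt\ell$, and $\psi(\lambda)=0$ gives $\|\beta\|=b$.

As $\Sigma_g\to\infty$, $K$ tends to $(-\beta,I)'\Sigma_\epsilon^{-1}(-\beta,I)$. This matrix has the unit eigenvector $(\sqrt\ell,w')'$ with eigenvalue $1/\lambda$. By interlacing, that is its only eigenvalue above one. Hence $\Pi^{(1)}_{11}\to\ell$. □

The next proofs use one more example.

**Example 2.** For $t>1+b^2$, consider the pair $(g,\,bg+e)$, where $g$ and $e$ are independent, $\mathrm{Var}(e)=t$ and $\mathrm{Var}(g)=a=(t-1)/(t-1-b^2)>1$. Its covariance matrix minus $I$ has determinant $(a-1)(t-1)-ab^2=0$. The covariance matrix therefore equals $I+uu'$ for some $u$. The pair can be read either as a granular and its follower or as a one-factor model.

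**Proof of Theorem 2.** The upper bound in (i) follows from Theorem 1. It is attained by $k$ independent pairs $(g,bg+e)$ with $\mathrm{Var}(e)=1$. The upper bound in (ii) follows from Theorem 1 and $\operatorname{tr}\Pi^{(k)}=k$. That in (iii) follows from Proposition 3 and $\operatorname{tr}P\le2k+r$.

For the lower bounds we use independent copies of the examples. Every panel in this proof is completed with independent series of variance one.

- If $b<b_*$, take $k$ copies of Example 1 satisfying (3). Choosing either of the first two series from each copy gives an admissible set, so $N^*\ge2k$.
- If $b^2<\kappa-1$, take $k+r$ copies of Example 2 with $t=\kappa$. The first series of any $k$ copies form an admissible set, with the other $r$ copies supplying the columns of $U$. These columns are orthogonal to those of $B$. So $N^*\ge k+r$.
- If $b\le c$, take $\lfloor n/2\rfloor$ pairs with covariance matrix $Q$. For the first series of any $k$ pairs, $B'B=c^2I$ and the eigenvalues of $R$ lie in $\{1,s,\kappa\}$. So $N^*\ge\lfloor n/2\rfloor$. □

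**Proof of Lemma 1.** Suppose $G\ne H$ are two such sets. Put $E=G\setminus H$ and $F=H\setminus G$, labeled so that $|E|\ge|F|$. Let $O$ be the complement of $G\cup H$, and let $C$ be the coefficient matrix in the projection of $y_O$ on $y_{G\cup H}$.

By the Frisch–Waugh theorem, the columns $C_E$ are the coefficients of block $O$ on block $E$ under the covariance matrix $R_H$. Proposition 1 gives $\|C_E\|\le c$, and likewise $\|C_F\|\le c$.

Let $B$ belong to $G$. Since $\sum_{j\in E}\|B_{F,j}\|^2\le|F|\rho^2$, some $j\in E$ has $\|B_{F,j}\|\le\rho$. Iterated projection gives $B_{O,j}=C_j+C_FB_{F,j}$. Therefore
$$b^2\le\|B_{F,j}\|^2+\|B_{O,j}\|^2\le\rho^2+c^2(1+\rho)^2.$$
For the converse, use Example 1 with $q$ so large that $c(1+\rho)/\sqrt q\le\rho$. □

**Proof of Theorem 3.** (i) Let $G$ be admissible with $|G|=k$, and let $H\subsetneq G$. The columns of $B$ indexed by $G\setminus H$ are projection coefficients under $R_H$. If $R_H$ had condition number at most $3\kappa$, Proposition 1 would give
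$$b^2\le\frac{(3\kappa-1)^2}{12\kappa}=b_*^2-\frac{3\kappa^2-6\kappa+11}{12\kappa}<b_*^2,$$
a contradiction. So $K_{-H,-H}=R_H^{-1}$ has condition number above $3\kappa$, while that of $K_{-G,-G}$ is at most $\kappa$. As $G_0\subseteq\dots\subseteq G_k=G$, the rule returns $G$. The rule does not depend on $G$, which proves uniqueness.

(ii) Suppose the inequality holds and $G$ is admissible with $k\le\bar k$. Proposition 2 gives $\lambda_{\bar k+1}\in[1,\kappa]$. Since $\kappa\le\sqrt{1+b^2}$,
$$\lambda_k<\frac{\kappa}{1+b^2}\le\frac{\lambda_{\bar k+1}}{\sqrt{1+b^2}}\le1\le\lambda_{k+1}, \tag{11}$$
where the first inequality is omitted if $k=0$. This proves (4), and Theorem 1 gives $G=G_k$.

If $b<b_*$, Example 1 contradicts uniqueness. If $b^2<\kappa^2-1$, take Example 2 with $t=\kappa^2$. Add an independent pair $(\tilde g,\,b\tilde g+\tilde e)$ with $\mathrm{Var}(\tilde e)=\kappa$, and independent series of variance $\kappa$. The set $\{g,\tilde g\}$ is admissible with $R=\mathrm{diag}(\kappa^2,\kappa,\dots,\kappa)$ and $\tau=\kappa$. The set $\{\tilde g\}$ is admissible with $R=(I+uu')\oplus\kappa I$, one factor and $\tau=1$. □

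**Proof of Corollary 1.** By (5),
$$\|(I+\hat\Sigma)^{-1}-(I+\Sigma)^{-1}\|\le\eta_1=\eta/(1-\eta).$$
By Proposition 2, the $k$ largest eigenvalues of $(I+\Sigma)^{-1}$ exceed $1/2+\Delta$, where
$$\Delta=\frac{1+b^2}{1+b^2+\kappa}-\frac12>0.$$
The others are at most $1/2$. For $\eta_1<\Delta/2$, Weyl's inequality and the $\sin\theta$ theorem of Davis and Kahan (1970) give $\|\hat\Pi^{(k)}-\Pi^{(k)}\|\le\eta_1/(\Delta-\eta_1)$. For small $\eta$ this is below $\ell-1/2$, so $\hat G_k=G$.

For $\eta\le1/5$, (5) changes the condition number of each principal submatrix of $K$ by a factor of at most $3/2$. The proof of Theorem 3(i) therefore still applies. Finally, $\hat\lambda_j/\lambda_j\in[1-\eta,1+\eta]$. When $b^2>\kappa^2-1$, both middle inequalities in (11) hold with a factor $\sqrt{1+b^2}/\kappa>1$ to spare. So (4) returns $k$ for small $\eta$. □

**Proof of Lemma 2.** (i) For $i\in G$ and $j\notin G$, (8) gives
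$$\|K_i\|^2>(\beta_i'\Sigma_\epsilon^{-1}\beta_i)^2+\|\Sigma_\epsilon^{-1}\beta_i\|^2\ge\frac{b^4+b^2}{\kappa^2},\qquad\|K_j\|^2\le1+\bar b^2.$$
This proves sufficiency.

For necessity take $\Sigma_\epsilon=\mathrm{diag}(\kappa,1,\dots,1)$, $\beta_1=be_1$, $\beta_i=\bar be_i$ for $i\ge2$, and $\Sigma_g=aI$. As $a\to\infty$, the squared norm of the first granular tends to $(b^4+b^2)/\kappa^2$. The follower of the second granular has squared norm $1+\bar b^2$.

(ii) The ordered squared norms are $b^4+2b^2+1/4$, then $1+b^2$, and then ones. The first squared ratio is below $1+b^2$, the second equals $1+b^2$, and the others equal one. □

**Proof of Theorem 4.** For $b\ge b_*$, return $G_k$. For $b>c$, Proposition 3 confines $G$ to a list of at most $2k/\delta^2$ series, and we test each of its subsets. This proves (i).

For the lower bounds we encode the following *choice problem*. We are given $k$ lists of vectors $a_l\in\mathbb Z^d$, with $m$ items in total, and a target $t$. We must choose one item from each list so that the sum is $t$. By appending list indicators to the $a_l$ and ones to $t$, we may assume that any $k$ items with sum $t$ come from different lists.

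*Step 1: blocks.* Choose $\tilde\kappa\in(1,\kappa)$ so close to $\kappa$ that the hypothesis on $b$ still holds. Build one of the following blocks with $\tilde\kappa$ in place of $\kappa$.

- For (ii), use Example 1 with $\rho$ close to one and $q$ followers. Its *candidates* are $y_1$ and $y_2$.
- For (iii), use a pair with covariance matrix $Q$, with the second series spread over $q$ followers in the same way. Its only candidate is the first series.

Multiply the covariance matrix by a constant slightly above one, and let $J$ be its inverse. For large $q$ the block has three properties.

(a) Deleting a candidate from $J$ leaves a spectrum inside $(1/\kappa,1)$. The coefficients of the other series on that candidate have norm greater than $b$.

(b) The off-diagonal part of each follower's column of $J$ has norm below $b/\kappa$. Indeed, it has at most two nonzero entries, each $O(q^{-1/2})$.

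(c) For (ii), $J$ has an eigenvalue below $1/\kappa$, because $\mathrm{Var}(y_1)>\kappa$. For (iii), the spectrum of $J$ lies inside $(1/\kappa,1)$.

These conditions are open, so we may take $J$ rational and, for (ii), symmetric in the two candidates. Define
$$h=[(I-J_{-1,-1})^{-1}]_{y_2y_2}\ \text{ for (ii)},\qquad h=[(I-J)^{-1}]_{11}\ \text{ for (iii)}.$$
Both $J$ and $h>0$ depend only on $b$ and $\kappa$.

For (ii) each list will have two items, and we use one block per list. For (iii) we use one block per item. In both cases candidates correspond to items.

*Step 2: the target as a matrix inequality.* Put
$$w_l=\binom{1}{a_l},\qquad Z=1+\sum_l\|a_l\|^2,\qquad \bar t=\sum_la_l-t,\qquad \Theta=\begin{pmatrix}m-k+\frac1{2Z}&\bar t'\\ \bar t&ZI\end{pmatrix}.$$
For a set $G$ of $k$ items, write $z=\sum_{l\in G}a_l-t$. Then
$$\Theta-\sum_{l\notin G}w_lw_l'=\begin{pmatrix}\frac1{2Z}&z'\\ z&ZI-\sum_{l\notin G}a_la_l'\end{pmatrix}. \tag{12}$$
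If $z=0$, this matrix is positive definite. Otherwise some $|z_i|\ge1$, and a $2\times2$ principal minor is at most $1/2-1<0$. So (12) is positive semidefinite exactly when $G$ solves the choice problem.

*Step 3: the panel.* Let $\mathbf J$ be the direct sum of the blocks. Let $W$ have column $w_l$ at candidate $l$ and zero columns at the followers. Define
$$K=\begin{pmatrix}\mathbf J&\varepsilon W'\\ \varepsilon W&I-\varepsilon^2h\Theta\end{pmatrix}\oplus\mathrm{diag}(1/\kappa,1),\qquad\varepsilon=\frac{\varepsilon_0}{\|W\|_F^2+\|\Theta\|_F^2}.$$
Here $\varepsilon_0>0$ is a small rational constant depending only on $b$ and $\kappa$. In operator norm, $K$ is within $\varepsilon_0+h\varepsilon_0^2$ of its value at $\varepsilon=0$. Thus $K\succ0$, and $\Sigma=K^{-1}$ is rational and computable in polynomial time.

Let $G$ be admissible with $|G|=k$. The last two series are not in $G$, since their columns of $B$ would vanish. So $K_{-G,-G}$ has the eigenvalues $1/\kappa$ and $1$, and its whole spectrum must lie between them. By (8), each $j\in G$ then satisfies $b\le\kappa\|K_{-G,j}\|$. This excludes the followers by (b). It also excludes the $d+1$ series indexing $\Theta$, since $\varepsilon_0$ is small.

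Hence $G$ consists of candidates. For (ii), property (c) forces $G$ to meet every block, so it contains exactly one candidate from each. Call a set of $k$ candidates *eligible* if it has this form, where for (iii) every such set is eligible.

Now let $G$ be any eligible set. Set the last two series aside. At $\varepsilon=0$, the bounds $K_{-G,-G}\succ I/\kappa$ and $B'B\succ b^2I$ hold with margins depending only on $J$. By (8) they persist for small $\varepsilon_0$. So $G$ is admissible if and only if $K_{-G,-G}\preceq I$.

We have $I-\mathbf J_{-G,-G}\succ0$, and each block retains at most one candidate. The Schur complement of this matrix in $I-K_{-G,-G}$ is therefore $\varepsilon^2h$ times (12). Admissible sets of size $k$ thus correspond one to one to solutions of the choice problem.

*Step 4: satisfiability.* Take a 3-CNF formula with $\nu$ variables and $\mu$ clauses. For each clause, introduce new binary unknowns $u,\tilde u$ and require the values of its literals to sum to $1+u+2\tilde u$. This gives integer linear equations in $\nu_1=\nu+2\mu$ binary unknowns. Their solutions correspond one to one to satisfying assignments.

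For (ii), give each unknown a list holding its two possible contributions to the equations, so that $k=\nu_1$. For (iii), fix $k$, split the unknowns into $k$ nearly equal groups, and list the contributions of all assignments to each group. In that case $L\le(2^{\nu_1/k}\nu_1)^{O(1)}$ for $\nu_1\ge k$, with an exponent independent of $k$.

Run a recovery algorithm with a time limit and check its output. This decides satisfiability for formulas with at most one solution. A randomized polynomial-time algorithm for that task implies $\mathrm{NP}=\mathrm{RP}$ (Valiant and Vazirani, 1986).

For the remaining claims we use two published results.

- If 3-CNF formulas with at most one solution can be decided in randomized time $O(2^{\alpha\nu})$ for every $\alpha>0$, then rETH fails (Calabro et al., 2008).
- For every $\alpha>0$, a 3-CNF formula can be written, in time $2^{\alpha\nu}\nu^{O(1)}$, as a disjunction of at most $2^{\alpha\nu}$ 3-CNF formulas on the same variables, each with $O_\alpha(\nu)$ clauses (Impagliazzo et al., 2001).

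If the original formula has at most one solution, so does each formula in the disjunction, and for these $\nu_1=O_\alpha(\nu)$. A running time $2^{o(k)}L^{O(1)}$ in (ii) would decide each of them in time $O(2^{\alpha\nu})$. So would a running time $F(k)L^{o(k)}$ in (iii), with $k$ a large enough constant. Since $\alpha$ is arbitrary, either contradicts rETH. □
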